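\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\avoid}{\operatorname{avoid}}

\title{Optimal Random Selection Based Certified Defenses\\ Against Data Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few poisoned training samples can decide what a classifier predicts. Random selection based defenses limit the damage by training base classifiers on $n_s$ of the $n$ samples and taking a vote. If the vote has margin $\gamma$, the known certified radius is about $\frac{n}{n_s}\ln\frac{1}{1-\gamma/2}$, which never exceeds $\frac{n}{n_s}\ln 2$. That radius is tight for voting. This paper determines what the same margin certifies when the aggregation rule is free. For every random selection scheme and every poisoning model, we give a necessary and sufficient condition for a certificate to be attainable. For bagging and binomial selection, the optimal radius for a given margin is about $\frac{n}{2n_s}\ln\frac{1}{1-\gamma}$. This is larger for every $\gamma$, by a factor that is unbounded as $\gamma\to1$. For binomial selection and an arbitrary base learner, we reach a $1-\eta$ fraction of the optimal radius in polynomial time for each fixed $\eta$, and we come within one sample of it in quasi-polynomial time. A deterministic variant gains a logarithmic factor over partition aggregation.
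\end{abstract}

\section{Introduction}
Training data often comes from sources that an attacker can write to, and a small number of crafted samples can change a learned classifier \cite{biggio}. A certified defense guarantees that a prediction survives every attack on at most $\rho$ samples. The main certified defenses for arbitrary learners train many base classifiers on small sub-datasets and let them vote \cite{jia,chen,dpa,fa,roe}. Chen et al.\ \cite{chen} gave a general sufficient condition for such a vote to be robust. Suppose each sample is selected with probability $p$, and the top two classes have probabilities $p_1$ and $p_2$. Their main theorem certifies $\rho$ modifications when
\begin{equation}\label{eq:old}
p_1-p_2\ \ge\ 2\bigl(1-(1-p)^{\rho}\bigr).
\end{equation}
This cannot hold once the attacker reaches more than half of the sub-datasets, however accurate the base classifiers are.

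In this paper, we keep the base learner, the selection scheme and the margin $p_1-p_2$, and we replace the vote. We prove that $\rho$ modifications can be certified if and only if
\begin{equation}\label{eq:new}
p_1-p_2\ >\ 1-(1-p)^{2\rho}.
\end{equation}
The right side is less than $1$ for every $\rho$. A prediction can therefore be certified even when the attacker controls most of the base classifiers. The reason is that every corrupted classifier contains one of the same $\rho$ samples. The defender can test for such a pattern, whereas a vote ignores it. Our contributions are the following.
\begin{itemize}
\item We characterize the attainable certificates for all random selection schemes and all poisoning models (Theorem~\ref{thm:main}). This gives the optimal threshold in closed form for the three schemes and six poisoning models of \cite{chen}.
\item We give a polynomial-time approximation scheme for the optimal radius of binomial selection (Theorem~\ref{thm:ptas}), and show that its number of base classifiers is nearly optimal (Proposition~\ref{prop:T}). It has a deterministic variant (Corollary~\ref{cor:det}).
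\item We give a quasi-polynomial-time defense that loses only one sample from the optimal radius (Theorem~\ref{thm:quasi}).
\end{itemize}
Our defenses take the target radius as a parameter, and they give up the guarantee on some inputs of small margin. We prove that every improvement on \eqref{eq:old} must give up such inputs (Corollary~\ref{cor:profile}).

\section{Related Works}
Jia et al.\ \cite{jia} certified bagging and proved their radius tight for the majority vote. Chen et al.\ \cite{chen} extended the certificate to other selection schemes. The recent $f$-divergence framework of Rose and Oprea \cite{rose} combines selection with noise, and for pure selection it recovers the bagging certificate. Deep Partition Aggregation (DPA) \cite{dpa}, Finite Aggregation \cite{fa} and Run-Off Election \cite{roe} give deterministic certificates. All three obey a strict majority of the base classifiers, which limits their radius to about $(\ln 2)/p$. Wang et al.\ \cite{lethal} conjectured that DPA with the most data-efficient learner is optimal up to a constant factor. We ask instead for the exact optimum as a function of the margin. Certificates that inspect a particular learner, such as \cite{whitebox}, use information that we do not assume.

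The closest techniques come from differential privacy. Fang et al.\ \cite{fang} and Linder et al.\ \cite{linder} score an answer by the number of samples that must be removed to support it. Steinke and Steinke \cite{steinke} apply this score to overlapping sub-datasets from a covering design, and so improve on disjoint partitions at the cost of more evaluations. Their main accuracy guarantee is a union bound over all evaluations, and their aggregation solves a hitting set problem with no polynomial time guarantee. Brown et al.\ \cite{brown} obtain a similar trade-off efficiently for monotone statistics. We borrow the removal score and the unions of blocks from this line of work. We add a price for wrong votes, chosen to meet the exact threshold \eqref{eq:new}, and an average over small groups, which gives polynomial time without monotonicity.

The proof of Theorem~\ref{thm:main} compares two clean datasets that can be poisoned into the same dataset. This principle is classical in robust statistics \cite{donoho}, and a distributional form appears in \cite{lethal}. The weighted $\ell_1$ distances in that theorem are equivalent to the hockey-stick divergences used for smoothing in \cite{dvijotham,rose}.

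\section{Preliminaries}
\subsection{Classifier}
A dataset is a finite subset of an infinite sample space. Repeated samples are distinguished by numbering the copies. There are $K\ge2$ classes. We fix a test input $x$ and write $f(S)$ for the label given to $x$ by the base classifier trained on $S$. The map $f$ is arbitrary and may be random, with fresh coins in each training run. The clean training set $D$ has size $n$, and the poisoned set $D'$ has size $m$.

\subsection{Poisoning model}
Following \cite{chen}, $P^i_\rho(D)$ is the set of datasets obtained from $D$ by at most $\rho$ operations of the allowed kinds. These are insertions ($P^1$), deletions ($P^2$), modifications ($P^3$), insertions and modifications ($P^4$), deletions and modifications ($P^5$), or all three ($P^6$). We also use
\[
Q_{\rho,d}(D)=\{D' : |D'\setminus D|\le\rho,\ |D\setminus D'|\le d\}.
\]
Thus $P^1_\rho=Q_{\rho,0}$, $P^2_\rho=Q_{0,\rho}$, and $P^3_\rho\subseteq P^i_\rho\subseteq Q_{\rho,\rho}$ for $3\le i\le6$.

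\subsection{Random selection scheme}
A scheme $\mu$ maps $D$ to a random sub-dataset $\mu(D)$ with finitely many possible values. Let $\mu_D(S)=\Pr(\mu(D)=S)$. For $\gamma\in(0,1]$, we say that $D$ \emph{has margin $\gamma$ for class $a$} if
\[
\Pr\bigl(f(\mu(D))=a\bigr)-\Pr\bigl(f(\mu(D))=b\bigr)\ge\gamma\qquad\text{for all } b\ne a.
\]
In the notation of \cite{chen}, $a$ is the top class and $p_1-p_2\ge\gamma$. For $a\neq b$, let $\ell_{ab}(y)$ be $0$ if $y=a$, $1$ if $y=b$, and $1/2$ otherwise. Then $\ell_{ab}+\ell_{ba}=1$, and margin $\gamma$ for $a$ is equivalent to
\begin{equation}\label{eq:loss}
\E\,\ell_{ab}\bigl(f(\mu(D))\bigr)\le\frac{1-\gamma}{2}\qquad\text{for all } b\ne a.
\end{equation}

\subsection{Certified radius}
A \emph{defense} receives $f$ and $D'$ and returns a label, possibly at random. Its coins are drawn after the attack. A \emph{claim} is a triple $(D,\gamma,P)$, where $P$ is a set of datasets. A defense \emph{honors} the claim if, for every $f$ and $a$ such that $D$ has margin $\gamma$ for $a$, it returns $a$ with probability greater than $1/2$ on every $D'\in P$. A family of claims is \emph{attainable} if a single defense honors all of them.

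Margin $\gamma$ \emph{certifies} a poisoning model $P$ if the claims $(D,\gamma,P(D))$ with $|D|=n$ are attainable. The \emph{optimal radius} is the largest $\rho$ for which $\gamma$ certifies $P_\rho$.

\section{Proposed Framework}
We consider two questions.
\begin{enumerate}
\item Which certificates can be attained by some aggregation rule?
\item How can the best of them be attained efficiently?
\end{enumerate}
Theorem~\ref{thm:main} settles the first. We then specialize it to three schemes, and give algorithms for the second. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $\mu$ be any random selection scheme. A family of claims is attainable if and only if, for every two of its claims $(D,\gamma,P)$ and $(\tilde D,\tilde\gamma,\tilde P)$ with $P\cap\tilde P\ne\emptyset$, there is $t\in[0,1]$ such that
\begin{equation}\label{eq:main}
t\gamma+(1-t)\tilde\gamma\ >\ \sum_S\bigl|t\,\mu_D(S)-(1-t)\,\mu_{\tilde D}(S)\bigr|.
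\end{equation}
In that case a deterministic defense attains it.
\end{theorem}

Theorem 1 of \cite{chen} is a sufficient condition for one rule, stated through bounds on likelihood ratios. Condition \eqref{eq:main} needs no such bounds, and it is also necessary against every rule.

\subsection{Optimal robustness of three random selection schemes}
Let $\sigma(j)$ be the probability that a selection from $n$ samples misses $j$ given ones. The schemes of \cite{chen} are as follows.
\begin{enumerate}
\item (Bagging without replacement). $\sigma(j)=\binom{n-j}{n_s}/\binom{n}{n_s}$.
\item (Bagging with replacement). $\sigma(j)=(1-j/n)^{n_s}$.
\item (Binomial selection). Samples are kept independently with a fixed probability $p=n_s/n\in(0,1)$, so $\sigma(j)=(1-p)^j$. We write $\kappa=-\ln(1-p)\approx p$.
\end{enumerate}

\begin{corollary}[Optimal threshold]\label{cor:three}
For each of the three schemes and $\rho+d\le n$, margin $\gamma$ certifies $Q_{\rho,d}$ if and only if $\gamma>1-\sigma(\rho+d)$. For $2\rho\le n$, it certifies $P^i_\rho$ if and only if $\gamma>\delta^*(\rho)$, where
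\[
\delta^*(\rho)=\begin{cases}1-\sigma(\rho), & i=1,2,\\ 1-\sigma(2\rho), & i=3,4,5,6.\end{cases}
\]
\end{corollary}

\begin{corollary}[Radii that depend on the margin]\label{cor:profile}
Take one of the three schemes, $3\le i\le 6$, a set $\Gamma\subseteq(0,1]$ and a function $r:\Gamma\to\{0,\dots,\lfloor n/2\rfloor\}$. The claims $(D,\gamma,P^i_{r(\gamma)}(D))$ with $|D|=n$ and $\gamma\in\Gamma$ are attainable if and only if
\begin{equation}\label{eq:profile}
\frac{\gamma+\tilde\gamma}{2}>1-\sigma\bigl(r(\gamma)+r(\tilde\gamma)\bigr)\qquad\text{for all }\gamma,\tilde\gamma\in\Gamma.
\end{equation}
\end{corollary}

\paragraph{Comparison with previous works}
The threshold of \cite{chen} under $P^3$ is $\delta(\rho)=2(1-\sigma(\rho))$, and under $P^4,P^5,P^6$ it is no smaller. The difference
\[
\delta(\rho)-\delta^*(\rho)=1-2\sigma(\rho)+\sigma(2\rho)
\]
is the probability that a selection meets both of two disjoint sets of size $\rho$. It is positive whenever $\rho\ge1$ and $n_s\ge2$. For binomial selection, the certified range grows from
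\[
\rho\le\frac1\kappa\ln\frac{1}{1-\gamma/2}\qquad\text{to}\qquad \rho<\frac1{2\kappa}\ln\frac{1}{1-\gamma}.
\]

A better arrangement of the voters cannot match this growth. Suppose every sub-dataset in an ensemble has at least $pn$ distinct samples. A list of $j$ independent uniform samples misses each sub-dataset with probability at most $(1-p)^j$. Hence some $\lfloor(\ln2)/\kappa\rfloor+1$ samples reach a strict majority of the classifiers. Lowering $p$ is no substitute either, because the margin at rate $p$ gives no useful control of $f$ on much smaller sub-datasets.

Corollary~\ref{cor:profile} also identifies the sense in which the vote is optimal. If $\Gamma=(0,1]$, then letting $\tilde\gamma\to0$ in \eqref{eq:profile} gives $\gamma\ge\delta(r(\gamma))$. So a certificate that covers arbitrarily small margins cannot improve on the vote at any margin.

\paragraph{Prior knowledge about the poisoning model}
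Under insertions only, binomial selection certifies $\rho<\kappa^{-1}\ln\frac1{1-\gamma}$, twice the range for modifications. The theorem of \cite{chen} gives $\rho\le\kappa^{-1}\ln(1+\gamma)$ in this case. Under deletions only, it gives the threshold $1-\sigma(\rho)$, which Corollary~\ref{cor:three} shows to be optimal apart from ties. This is the one model of the six in which there is nothing to gain.

\subsection{A polynomial-time algorithm}
The defense in Theorem~\ref{thm:main} searches over all possible clean datasets. We now give an efficient defense for binomial selection.

A \emph{group} consists of $B=Ns$ small sub-datasets, called \emph{blocks}. Each base classifier is trained on the union of $s$ blocks. The unions are prescribed by a list $\cT$ of $s$-subsets of $[B]=\{1,\dots,B\}$. For $U\subseteq[B]$, let $\avoid(U)$ be the fraction of members of $\cT$ that are disjoint from $U$. For $\lambda,H>0$, we call $(N,s,\cT,\lambda,H)$ a \emph{design} if
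\begin{equation}\label{eq:design}
\frac{|U|}{N}+\lambda\avoid(U)\ge H\qquad\text{for all }U\subseteq[B].
\end{equation}
Let $y_I$ be the prediction of the classifier for $I\in\cT$. The score of class $a$ against class $b$ in this group is
\begin{equation}\label{eq:score}
\Phi_{ab}=\min\Biggl\{H,\ \min_{R\subseteq[B]}\Biggl(\frac{|R|}{N}+\frac{\lambda}{|\cT|}\sum_{I\in\cT:\ I\cap R=\emptyset}\ell_{ab}(y_I)\Biggr)\Biggr\}.
\end{equation}
Class $a$ may declare a set $R$ of blocks poisoned. It pays for these blocks and for the remaining votes against it, so a low score favors $a$. Only sets with $|R|\le HN$ need to be examined.

\begin{lemma}[Small designs]\label{lem:design}
For $z\ge0$ and $\varepsilon>0$, put
\[
H=2z+1,\quad \lambda=e^{2z+\varepsilon},\quad N=2+\lceil4H/\varepsilon\rceil,\quad s=\lceil HN\rceil,\quad \xi=1-e^{-\varepsilon/2}.
\]
A list of $T_0=\lceil 2\xi^{-2}e^{H+\varepsilon/2}(1+s\ln(eN))\rceil$ independent uniform $s$-subsets of $[B]$ forms a design with probability at least $1-1/e$. This can be verified by examining at most $(eN)^s$ sets $U$.
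\end{lemma}

The design does not depend on the data. It is drawn and verified once, in fewer than two trials on average.

\begin{algorithm}[ht]
\caption{Prediction by removal scores}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D'$, rate $p$, budget $\rho$, slack $\varepsilon$, failure probability $\alpha$.
\STATE Take a design from Lemma~\ref{lem:design} with $z=\kappa\rho$, and set $G=\lceil2H^2\xi^{-2}\ln(K/\alpha)\rceil$.
\FOR{each of $G$ independent groups}
\STATE Draw $B$ independent blocks from $D'$, each by binomial selection at rate $p_0=1-(1-p)^{1/s}$.
\STATE For each $I\in\cT$, train on the union of the blocks in $I$ and record the prediction $y_I$.
\STATE Compute $\Phi_{ab}$ for all $a\ne b$.
\ENDFOR
\STATE Let $\bar\Phi_{ab}$ be the average of $\Phi_{ab}$ over the groups.
\RETURN the class $a$ with $\bar\Phi_{ab}<\bar\Phi_{ba}$ for all $b\ne a$, or ABSTAIN if there is none.
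\end{algorithmic}
\end{algorithm}

Each sub-dataset in Algorithm~\ref{alg} has exactly the distribution $\mu(D')$. Individually, the base classifiers are therefore the same as in \cite{chen}. They are trained once and serve all test inputs.

\begin{theorem}\label{thm:ptas}
Let $\mu$ be binomial selection, $\varepsilon>0$ and $\alpha\in(0,1/2)$. Suppose $D$ has margin $\gamma$ for class $a$ and
\begin{equation}\label{eq:slack}
1-\gamma\le e^{-2\varepsilon}(1-p)^{\rho+d}.
\end{equation}
Then on every $D'\in Q_{\rho,d}(D)$, Algorithm~\ref{alg} returns $a$ with probability at least $1-\alpha$.

In particular, let $\gamma\in[1/2,1)$, $\eta\in(0,1)$, $L=\ln\frac1{1-\gamma}$ and $\varepsilon=\eta L/2$. Under $P^6$, the algorithm certifies the radius
\[
\rho=\Bigl\lfloor(1-\eta)\frac{L}{2\kappa}\Bigr\rfloor
\qquad\text{with}\qquad
T=\frac{\mathrm{poly}(L,1/\eta)\,\ln(K/\alpha)}{1-\gamma}
\]
base classifiers. Apart from training and evaluating them, it takes time
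\[
(m+K^2)\,\ln(K/\alpha)\,(1-\gamma)^{-O(\eta^{-1}\ln(2/\eta))}.
\]
\end{theorem}

The hypothesis concerns only $p_1-p_2$, so it can be checked with the confidence intervals used in \cite{jia,chen}. For $\varepsilon=1$, the algorithm trains $(1-p)^{-2\rho}\,\mathrm{poly}(1+\kappa\rho)\ln(K/\alpha)$ classifiers. The exponential factor is necessary, by an argument similar to the query lower bound of \cite{steinke}.

\begin{proposition}\label{prop:T}
Let $\mu$ be binomial selection and $2\rho\le n$. Suppose a defense accesses $f$ only by training on $T$ sub-datasets that are drawn in advance, each distributed as $\mu(D')$, with arbitrary dependence. If it honors the claims $(D,1,P^3_\rho(D))$, $|D|=n$, with failure probability at most $\alpha$, then $T\ge(1-2\alpha)(1-p)^{-2\rho}$.
\end{proposition}

\subsection{A deterministic variant}
As in \cite{dpa,fa}, hashing gives a certificate that holds even when the attacker knows everything about the defense.

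\begin{corollary}\label{cor:det}
Let $f$ be deterministic. Fix any design, any $G\ge1$, and any map from the sample space to $[G]\times[B]$. Run Algorithm~\ref{alg} on the disjoint blocks defined by this map, so that each classifier sees a fraction $p=1/(GN)$ of the blocks. Suppose that on $D$, the share of the votes for $a$ exceeds the share for every other class by at least $\hat\gamma$. Then the output is $a$ on every $D'$ with
\[
|D\,\triangle\,D'|<\frac{H-\lambda(1-\hat\gamma)}{2p}.
\]
With the design of Lemma~\ref{lem:design}, this covers $\lfloor z/p\rfloor$ insertions and deletions whenever $1-\hat\gamma<e^{-2z-\varepsilon}$.
\end{corollary}

The design $N=s=\lambda=H=1$ is DPA, up to ties, with its bound $\hat\gamma/(2p)$. A design tuned to $\hat\gamma$ replaces this by about $(\ln\frac1{1-\hat\gamma}-\varepsilon)/(2p)$.

\subsection{Within one sample of the optimum}
The search over $R$ in \eqref{eq:score} becomes exponential as $\eta\to0$. It can be replaced by a convex program. The indicator that a selection misses a given set has nonnegative Fourier coefficients, and any two functions with this property are nonnegatively correlated. This fact, a relative of Harris's inequality \cite{harris}, is enough to recover the threshold. We combine it with low-degree regression, as used in agnostic learning \cite{kkms}.

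\begin{theorem}\label{thm:quasi}
Let $\mu$ be binomial selection with $p\le1/2$, and let $\varepsilon,\alpha\in(0,1/2)$. For every $\rho$ there is a defense with the following property. If $D$ has margin $\gamma$ for $a$ and
\[
1-\gamma\le(1-p)^{\rho+d}-\varepsilon,
\]
then it returns $a$ with probability at least $1-\alpha$ on every $D'\in Q_{\rho,d}(D)$. Its number of base classifiers and its number of arithmetic operations are at most $((m+1)/p)^{O(\ln(1/\varepsilon))}\,\mathrm{poly}(K,\ln(1/\alpha))$.
\end{theorem}

If $1-(1-p)^{\rho+d+1}<\gamma<1$, the hypothesis holds with $\varepsilon=p(1-\gamma)$. So in each of the six poisoning models, this defense certifies the optimal radius of Corollary~\ref{cor:three} minus one. For fixed $K$ and $\alpha$, and $1-\gamma\ge n^{-O(1)}$, the time is $n^{O(\log n)}$.

\section{Numerical Comparison}
The numbers in this section are evaluations of the formulas above. We did not train any networks.

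\subsection{A comparison with the majority vote}
Take $n=60{,}000$, $n_s=50$ and binomial selection. At margin $0.98$, inequality \eqref{eq:old} certifies $807$ modifications, and at no margin does it certify more than $831$. The optimal radius at margin $0.98$ is $2346$. Table~\ref{tab} lists other margins.

\subsection{A comparison with partition aggregation}
The constants in Lemma~\ref{lem:design} are large, but small designs already help. Let $N=s=3$, let $\cT$ consist of all $84$ triples of $9$ blocks, and put $\lambda=14/3$ and $H=17/9$. For $|U|=u$, condition \eqref{eq:design} reads $6u+\binom{9-u}{3}\ge34$. The left side equals $84,62,47,38,34,34$ for $u=0,\dots,5$, and is at least $36$ afterwards. This design uses $28/p$ classifiers, and its bound in Corollary~\ref{cor:det} is $\bigl(\frac{17}{18}-\frac73(1-\hat\gamma)\bigr)/p$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
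\toprule
&\multicolumn{2}{c}{Modification}&\multicolumn{2}{c}{Insertion}&\multicolumn{2}{c}{Deterministic}\\
Margin&Vote \cite{chen}&Optimal&Vote \cite{chen}&Optimal&DPA \cite{dpa}&9-block design\\
\midrule
0.5  &0.288&0.347&0.405&0.693&0.250&none\\
0.8  &0.511&0.805&0.588&1.609&0.400&0.478\\
0.9  &0.598&1.151&0.642&2.303&0.450&0.711\\
0.98 &0.673&1.956&0.683&3.912&0.490&0.898\\
0.998&0.691&3.107&0.692&6.215&0.499&0.940\\
\bottomrule
\end{tabular}
\caption{Certified radius in units of $1/p=n/n_s$, as $p\to0$. Each optimal entry is for a defense tuned to that margin. The last two columns measure $|D\triangle D'|$, so a modification counts twice there.}\label{tab}
\end{table}

\section{Conclusion}
We determined which certificates follow from the margin of a random selection scheme when the base learner is arbitrary. The optimal radius grows like $\ln\frac1{1-\gamma}$, while the radius of a vote stays bounded. For binomial selection, the optimum can be approached in polynomial time. Our efficient algorithms do not cover the two bagging schemes, and we do not know whether the time can be made polynomial in $1/\eta$ as well. The certified accuracy of small designs on benchmark datasets remains to be measured.

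\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\paragraph{Sufficiency}
Fix $f$ and $D'$. Say that a claim $(D,\gamma,P)$ \emph{demands} $a$ if $D'\in P$ and $D$ has margin $\gamma$ for $a$. Suppose $(D,\gamma,P)$ demands $a$ and $(\tilde D,\tilde\gamma,\tilde P)$ demands $b\ne a$. Put
\[
h(S)=\Pr(f(S)=a)-\Pr(f(S)=b)\in[-1,1].
\]
Then $\sum_S\mu_D(S)h(S)\ge\gamma$ and $-\sum_S\mu_{\tilde D}(S)h(S)\ge\tilde\gamma$. For every $t\in[0,1]$,
\[
t\gamma+(1-t)\tilde\gamma\le\sum_S\bigl(t\mu_D(S)-(1-t)\mu_{\tilde D}(S)\bigr)h(S)\le\sum_S\bigl|t\mu_D(S)-(1-t)\mu_{\tilde D}(S)\bigr|.
\]
This contradicts \eqref{eq:main}, so at most one class is demanded. The defense returns that class if it exists, and the most probable class under $\mu(D')$ otherwise.

\paragraph{Necessity}
Suppose two claims share a dataset $D'$ and \eqref{eq:main} fails for every $t$. Let $h$ range over the $[-1,1]$-valued functions on the union of the two finite supports, and put
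\[
V(t,h)=t\Bigl(\sum_S\mu_D(S)h(S)-\gamma\Bigr)+(1-t)\Bigl(-\sum_S\mu_{\tilde D}(S)h(S)-\tilde\gamma\Bigr).
\]
The failure of \eqref{eq:main} says that $\min_t\max_hV\ge0$. The function $V$ is affine in each variable, and both domains are compact and convex. By von Neumann's minimax theorem, a single $h$ satisfies $V(0,h)\ge0$ and $V(1,h)\ge0$.

Fix classes $a\ne b$ and extend $h$ by $0$. Let $f(S)$ be $a$ with probability $(1+h(S))/2$, and $b$ otherwise. Then $D$ has margin $\gamma$ for $a$, and $\tilde D$ has margin $\tilde\gamma$ for $b$. On $D'$, a defense would have to return each of $a$ and $b$ with probability greater than $1/2$, which is impossible. \qed

\subsection{Proofs of Corollaries~\ref{cor:three} and~\ref{cor:profile}}
Let $|D|=|\tilde D|=n$ and $j=|D\setminus\tilde D|$. In all three schemes, $\mu_D$ and $\mu_{\tilde D}$ agree on the sub-datasets of $D\cap\tilde D$, which have total mass $\sigma(j)$. Elsewhere their supports are disjoint. The right side of \eqref{eq:main} is therefore
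\[
1-\sigma(j)+|2t-1|\,\sigma(j).
\]
The left side minus the right side is affine on $[0,1/2]$ and on $[1/2,1]$, and it is nonpositive at $t=0$ and $t=1$. So it is positive somewhere if and only if it is positive at $t=1/2$, that is,
\begin{equation}\label{eq:pair}
\frac{\gamma+\tilde\gamma}{2}>1-\sigma(j).
\end{equation}
Since $\sigma$ is nonincreasing, it remains to find the largest $j$ for which $D$ and $\tilde D$ can be poisoned into a common $D'$. Always $j\le|D\setminus D'|+|D'\setminus\tilde D|$.

For $Q_{\rho,d}$ this gives $j\le\rho+d$. To get equality, take disjoint sets with $|A_1|=|B_1|=\rho$, $|A_2|=|B_2|=d$ and $|C|=n-\rho-d$, and put
\begin{equation}\label{eq:triple}
D=C\cup A_1\cup A_2,\qquad \tilde D=C\cup B_1\cup B_2,\qquad D'=C\cup A_1\cup B_1.
\end{equation}
When $d=\rho$, this $D'$ arises from each of $D$ and $\tilde D$ by $\rho$ modifications. The relations between $P^i$ and $Q$ now give Corollary~\ref{cor:three}.

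For Corollary~\ref{cor:profile}, the same bound gives $j\le r(\gamma)+r(\tilde\gamma)$. Conversely, take $D$ and $\tilde D$ with $j$ equal to this value. Replace $r(\gamma)$ samples of $D\setminus\tilde D$ by samples of $\tilde D\setminus D$. The result is $r(\gamma)$ modifications from $D$ and $r(\tilde\gamma)$ modifications from $\tilde D$. So \eqref{eq:pair} becomes \eqref{eq:profile}. \qed

\section{Proof of Theorem~\ref{thm:ptas}}
\subsection{Proof of Lemma~\ref{lem:design}}
Condition \eqref{eq:design} is immediate when $|U|>HN$. The other sets have $u=|U|\le HN\le s$, and there are at most $\sum_{j\le s}\binom{B}{j}\le(eN)^s$ of them. Fix one. Using $\ln(1-v)\ge-v/(1-v)$ and $B-s-u\ge(N-2)s$, a uniform $s$-subset avoids $U$ with probability
\[
\prod_{j=0}^{s-1}\Bigl(1-\frac{u}{B-j}\Bigr)\ge\Bigl(1-\frac{u}{B-s}\Bigr)^s\ge\exp\Bigl(-\frac{su}{B-s-u}\Bigr)\ge e^{-u/(N-2)}\ge e^{-u/N-\varepsilon/2}.
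\]
The last step holds because $\frac{u}{N-2}-\frac uN\le\frac{2H}{N-2}\le\frac\varepsilon2$.

By the Chernoff bound, $\avoid(U)$ falls below $1-\xi=e^{-\varepsilon/2}$ times its mean with probability at most
\[
\exp\bigl(-\xi^2T_0e^{-H-\varepsilon/2}/2\bigr)\le e^{-1}(eN)^{-s}.
\]
So with probability at least $1-1/e$, all these sets satisfy $\avoid(U)\ge e^{-u/N-\varepsilon}$. Then
\[
\lambda\avoid(U)\ge e^{2z-u/N}\ge1+2z-u/N=H-u/N,
\]
which is \eqref{eq:design}. \qed

\subsection{Two inequalities}
\begin{lemma}\label{lem:sum}
For any design and any predictions, $\Phi_{ab}+\Phi_{ba}\ge H$.
\end{lemma}
\begin{proof}
Scores are nonnegative, so we may assume both are below $H$. Let $R$ and $R'$ attain them. Every $I\in\cT$ disjoint from $R\cup R'$ occurs in both sums in \eqref{eq:score}, and $\ell_{ab}(y_I)+\ell_{ba}(y_I)=1$. Hence
\[
\Phi_{ab}+\Phi_{ba}\ge\frac{|R\cup R'|}{N}+\lambda\avoid(R\cup R')\ge H.\qedhere
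\]
\end{proof}

\begin{lemma}\label{lem:del}
Let $\mu$ be binomial selection and let $D$ have margin $\gamma$ for $a$. If $\Omega\subseteq D$ and $|D\setminus\Omega|\le d$, then for all $b\ne a$,
\[
\E\,\ell_{ab}\bigl(f(\mu(\Omega))\bigr)\le\frac{1-\gamma}{2(1-p)^d}.
\]
\end{lemma}
\begin{proof}
The event $\mu(D)\subseteq\Omega$ has probability at least $(1-p)^d$. Conditioned on it, $\mu(D)$ is distributed as $\mu(\Omega)$. Now use $\ell_{ab}\ge0$ and \eqref{eq:loss}.
\end{proof}

\subsection{Correctness and cost}
Let $\Omega=D\cap D'$ and $F=D'\setminus D$, so $|F|\le\rho$. Fix $b\ne a$ and one group. We define a random set $R$ for the analysis only. Put into $R$ every block that meets $F$. Put every other block into $R$ independently with probability $1-(1-p_0)^{\rho-|F|}$.

Each block then stays outside $R$ with probability $(1-p_0)^\rho=e^{-z/s}$, independently of the others. Moreover, $R$ is independent of the intersections of the blocks with $\Omega$. It follows that
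\[
\E|R|/N=s(1-e^{-z/s})\le z.
\]
A member $I\in\cT$ is disjoint from $R$ with probability $e^{-z}$. Conditioned on this, its sub-dataset is distributed as $\mu(\Omega)$, because $(1-p_0)^s=1-p$. Substituting $R$ into \eqref{eq:score} and using Lemma~\ref{lem:del} and \eqref{eq:slack},
\[
\E\,\Phi_{ab}\le z+\lambda e^{-z}\frac{1-\gamma}{2(1-p)^d}
=z+\frac{e^{\varepsilon}(1-\gamma)}{2(1-p)^{\rho+d}}
\le z+\frac{e^{-\varepsilon}}2\le\frac{H-\xi}2.
\]
The groups are independent and $\Phi_{ab}\in[0,H]$. By Hoeffding's inequality,
\[
\Pr\bigl(\bar\Phi_{ab}\ge H/2\bigr)\le\exp\bigl(-G\xi^2/(2H^2)\bigr)\le\alpha/K.
\]
So with probability at least $1-\alpha$, we have $\bar\Phi_{ab}<H/2$ for all $b\ne a$. Lemma~\ref{lem:sum} then gives $\bar\Phi_{ba}>H/2$, and the algorithm returns $a$.

For the second statement, take $d=\rho$. Then $2\kappa\rho+2\varepsilon\le L$, which is \eqref{eq:slack}. Since $L\ge\ln2$, we have
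\[
H=O(L),\quad N=O(1/\eta),\quad s=O(L/\eta),\quad 1/\xi=O(1/\eta),\quad e^{H+\varepsilon/2}\le e^{L+1}.
\]
Therefore $T=GT_0=O\bigl(L^3\eta^{-5}\ln(2/\eta)\,e^L\ln(K/\alpha)\bigr)$. Forming the sub-datasets takes $O(m(GB+Ts))$ operations. Each of the at most $GK^2$ scores is a minimum over at most $(eN)^s=\exp(O(L\eta^{-1}\ln(2/\eta)))$ sets, and each set costs $O(T_0B)$ operations. Adding these gives the stated time. \qed

\subsection{Proof of Proposition~\ref{prop:T}}
Take the datasets \eqref{eq:triple} with $d=\rho$, and two classes $a\ne b$. Define learners $f$ and $\tilde f$ as follows. Both return $b$ if $S$ meets $B_1$. Both return $a$ if $S$ meets $A_1$ but not $B_1$. If $S$ misses $A_1\cup B_1$, then $f$ returns $a$ and $\tilde f$ returns $b$.

Under $f$, the set $D$ has margin $1$ for $a$. Under $\tilde f$, the set $\tilde D$ has margin $1$ for $b$. So on $D'$, the defense returns $a$ with probability at least $1-\alpha$ under $f$, and at most $\alpha$ under $\tilde f$. With the same coins, the two runs agree unless some sub-dataset misses $A_1\cup B_1$. This has probability at most $T(1-p)^{2\rho}$, which must therefore be at least $1-2\alpha$. \qed

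\subsection{Proof of Corollary~\ref{cor:det}}
At most $|D\triangle D'|$ blocks differ between $D$ and $D'$. In each group, let $R$ be the set of its blocks that differ. The classifiers that avoid $R$ predict as they do on $D$. For each $b\neq a$, the average of $\ell_{ab}$ over all classifiers on $D$ is at most $(1-\hat\gamma)/2$. Thus on $D'$,
\[
\bar\Phi_{ab}\le\frac{|D\triangle D'|}{GN}+\frac{\lambda(1-\hat\gamma)}2<\frac H2.
\]
Lemma~\ref{lem:sum} gives $\bar\Phi_{ba}>H/2$, so the output is $a$. For the last statement, $\lambda(1-\hat\gamma)<1$ implies $H-\lambda(1-\hat\gamma)>2z$. \qed

\section{Proof of Theorem~\ref{thm:quasi}}
Let $M=(1-p)^{-\rho}$. The hypothesis forces $M\le1/\varepsilon$, so we assume this. Put $\tau=\varepsilon/10$ and $k=\lceil\log_2(2M^2/\tau^2)\rceil=O(\ln(1/\varepsilon))$.

For $i\in D'$, $J\subseteq D'$ and a selection $S$, define
\[
\chi_i(S)=\frac{p-\mathbf 1\{i\in S\}}{\sqrt{p(1-p)}},\qquad \chi_J=\prod_{i\in J}\chi_i.
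\]
The functions $\chi_J$ are orthonormal under $\mu(D')$, and $|\chi_J|\le p^{-|J|/2}$. Let $\cJ$ be the family of sets $J$ with $|J|\le k$, so $|\cJ|\le(m+1)^k$. Let $W=\{w\in[0,1]^{\cJ}:w_\emptyset=1\}$ and $g_w=\sum_{J\in\cJ}w_J\chi_J$.

\paragraph{The defense}
Draw independent selections $S_1,\dots,S_T$ from $D'$ and train on them. We identify a function of $S$ with its vector of $T$ values, and $\ell_{ab}$ with the vector of losses of the $T$ predictions. Let $\langle u,v\rangle=\frac1T\sum_tu_tv_t$, with norm $\|\cdot\|$. For $a\ne b$, define
\[
\Psi_{ab}=\min_{u\in[0,M]^T,\ w\in W}\ \bigl(\langle u,\ell_{ab}\rangle+2\|u-g_w\|\bigr).
\]
Estimate each $\Psi_{ab}$ to within $\tau$. Return the class $a$, if there is one, whose estimate of $\Psi_{ab}$ is below that of $\Psi_{ba}$ for all $b\ne a$.

Each $\Psi_{ab}$ is the minimum of a convex function over a box. The dimension, the diameter and the Lipschitz constant are polynomial in $T$, $|\cJ|$, $p^{-k}$ and $M$. Projected subgradient descent therefore gives the estimate in time polynomial in these quantities and $1/\tau$.

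\paragraph{A witness for the clean class}
Let $F=D'\setminus D$, $\Omega=D\cap D'$ and $\beta=\sqrt{p/(1-p)}\le1$. Since $1+\beta\chi_i(S)=\mathbf 1\{i\notin S\}/(1-p)$, we have
\[
u^*(S):=\frac{\mathbf 1\{S\cap F=\emptyset\}}{(1-p)^{|F|}}=\sum_{J\subseteq F}\beta^{|J|}\chi_J(S).
\]
This function takes values in $[0,M]$, and its coefficients on $\cJ$ form a vector $w^*\in W$. By orthonormality and $1+\beta^2=1/(1-p)$,
\[
\E(u^*-g_{w^*})^2=\sum_{J\subseteq F,\ |J|>k}\beta^{2|J|}\le2^{-k}(1+2\beta^2)^{\rho}\le2^{-k}M^2\le\tau^2/2.
\]
Also, $u^*$ is the likelihood ratio of $\mu(\Omega)$ to $\mu(D')$. Lemma~\ref{lem:del} and the hypothesis give, for $b\ne a$,
\[
\E\langle u^*,\ell_{ab}\rangle\le\frac{1-\gamma}{2(1-p)^d}\le\frac{1/M-\varepsilon}{2}.
\]

\paragraph{Concentration}
Consider the following conditions.
\begin{enumerate}
\item[(i)] $|\langle\chi_J,\chi_{J'}\rangle-\mathbf 1\{J=J'\}|\le\tau/|\cJ|^2$ for all $J,J'\in\cJ$.
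\item[(ii)] $\|u^*-g_{w^*}\|^2\le\tau^2$.
\item[(iii)] $\langle u^*,\ell_{ab}\rangle\le(1/M-\varepsilon)/2+\tau$ for all $b\ne a$.
\end{enumerate}
They involve at most $|\cJ|^2+K$ averages of independent terms. Each term is at most $(M+|\cJ|p^{-k/2})^2$ in absolute value. All the conditions hold if every average is within $\tau^2/(2|\cJ|^2)$ of its mean. Since $M\le2^k$ and $1/\tau\le2^k$, Hoeffding's inequality and a union bound show that some $T=((m+1)/p)^{O(k)}\ln(K/\alpha)$ makes them hold with probability at least $1-\alpha$. Assume that they do. By (ii) and (iii),
\begin{equation}\label{eq:up}
\Psi_{ab}\le\frac{1/M-\varepsilon}{2}+3\tau\qquad\text{for all }b\ne a.
\end{equation}

\paragraph{No other class has a witness}
We show that
\begin{equation}\label{eq:low}
\Psi_{ab}+\Psi_{ba}\ge(1-\tau)/M.
\end{equation}
Let $(u,w)$ and $(v,w')$ attain the two minima, and put $r=\|u-g_w\|$ and $r'=\|v-g_{w'}\|$. If $r>1$, then $\Psi_{ab}>2$ and \eqref{eq:low} holds. So let $r\le1\le M$.

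The coefficients lie in $[0,1]$ and $w_\emptyset=w'_\emptyset=1$. Hence (i) gives
\[
\langle g_w,g_{w'}\rangle\ge\sum_Jw_Jw'_J-\tau\ge1-\tau.
\]
By the Cauchy--Schwarz inequality,
\[
\langle g_w,g_{w'}\rangle\le\langle u,v\rangle+Mr+Mr'+rr'\le\langle u,v\rangle+2M(r+r').
\]
Finally, $\ell_{ab}+\ell_{ba}=1$ and $0\le u,v\le M$ give $\langle u,v\rangle\le M\langle u,\ell_{ab}\rangle+M\langle v,\ell_{ba}\rangle$. These three bounds prove \eqref{eq:low}.

By \eqref{eq:up} and \eqref{eq:low}, for every $b\ne a$,
\[
\Psi_{ba}-\Psi_{ab}\ge\frac{1-\tau}{M}-2\Psi_{ab}\ge\varepsilon-7\tau=3\tau.
\]
Estimates accurate to within $\tau$ preserve this order, so the defense returns $a$. \qed

\end{document}
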